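\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Sharing Non-Anonymous Costs with a Menu of Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform cost sharing protocol divides the cost of a resource knowing only its cost function and its users. For $n$ players, Klimm and Schmand showed that the best such protocol has price of stability $n$ for supermodular costs and $\Theta(n\log n)$ for arbitrary non-decreasing set-dependent costs. In both cases the price of anarchy is unbounded. We determine exactly how far these four bounds improve when a designer who knows the game may equip each resource with one of $q$ uniform protocols that are fixed in advance. Strategy spaces are arbitrary, and cost shares are non-negative and budget-balanced.

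For $q\le n$, the optimal price of stability of pure equilibria is $\lceil n/q\rceil$ for supermodular costs. For arbitrary non-decreasing costs it is given by an explicit formula, which equals $nH_n/q$ whenever $q$ divides $n$. The case $q=1$ closes the gap left by Klimm and Schmand. The optimal price of anarchy, taken over mixed equilibria, has a sharp threshold. It is unbounded for $q<\binom{n}{\lfloor n/2\rfloor}$, even for pure equilibria and convex costs. For $q\ge\binom{n}{\lfloor n/2\rfloor}$ it is $1$ for supermodular costs and $n$ for arbitrary non-decreasing costs. All our lower bounds use anonymous costs only.
\end{abstract}

\section{Introduction}

When selfish users share resources, the rule that divides the costs decides which allocations are stable, and hence how much is wasted. Klimm and Schmand~\cite{KS} studied the choice of this rule in a very general model. Each of $n$ players selects one of several subsets of the resources, and the cost of a resource is a non-decreasing function of the \emph{set} of its users. They considered \emph{uniform} protocols, which see only the cost function and the users of the resource at hand.

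For supermodular costs, they proved that the Shapley protocol has price of stability $n$ and that no uniform protocol does better. For arbitrary costs, they placed the optimal price of stability between $(n/2+1)H_{n/2}$ and $nH_n$, where $n$ is even and $H_n$ is the $n$-th harmonic number. For both classes, every uniform protocol has unbounded price of anarchy. They also mention a weaker form of uniformity in which the shares may depend on the identity of the resource. Their lower bound of order $nH_n$ is the only one of their results that is not established under this weaker assumption.

In all these lower bounds, the game is chosen after the rule of each resource has been fixed. An operator who knows the system can do more. She can keep a short list of rules and decide which of them each resource is to run. We call such a list a \emph{menu}. With a menu of $q$ uniform protocols, the shares are still computed locally, and a resource receives only $\log_2 q$ bits of information about the rest of the game. A menu of size one is a uniform protocol, whereas an unlimited menu allows the shares to be tailored to the instance. We ask how the efficiency of equilibria depends on $q$.

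\paragraph{Our Results.}
Table~\ref{tab:results} gives the answer for non-negative, budget-balanced shares and arbitrary strategy spaces. The number $\rho(n,q)$ is defined in~\eqref{eq:rho}. For $q\le n$ it satisfies
\[
\frac nq\,H_n\;\le\;\rho(n,q)\;\le\;\Big\lceil\frac nq\Big\rceil H_n ,
\]
and for $q\ge n$ it equals $H_n$. Throughout, $W=\binom{n}{\lfloor n/2\rfloor}$.

\begin{table}[tb]
\caption{\label{tab:results}The best guarantees of a menu of $q$ protocols in $n$-player games.}
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & \multicolumn{2}{c}{Price of stability (pure)} & \multicolumn{3}{c}{Price of anarchy (mixed)}\\
Costs & Value & Proof & $q<W$ & $q\ge W$ & Proof\\
\midrule
supermodular & $\lceil n/q\rceil$ & \scriptsize Thm.~\ref{thm:posup}, Prop.~\ref{pro:super} & $\infty$ & $1$ & \scriptsize Thms.~\ref{thm:poaup}, \ref{thm:poalow}\\
arbitrary & $\rho(n,q)$ & \scriptsize Thms.~\ref{thm:posup}, \ref{thm:poslow} & $\infty$ & $n$ & \scriptsize Thms.~\ref{thm:poaup}, \ref{thm:poalow}, Prop.~\ref{pro:n}\\
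\bottomrule
\end{tabular}
\end{center}
\end{table}

The two measures behave very differently. If $n$ is a power of two, then each of the first $\log_2 n$ bits per resource divides the price of stability by exactly two, and further bits do not help. The price of anarchy stays unbounded until each resource receives $\log_2W=n-\frac12\log_2n-O(1)$ bits. For supermodular costs, the $W$-th protocol on the menu then takes it from $\infty$ to $1$.

For $q=1$, we find that the upper bound $nH_n$ of~\cite{KS} is optimal for every $n$. The proof uses no characterization of stable protocols, so it also covers non-negative shares that depend on the identity of the resource (Corollary~\ref{cor:names}). Our exact lower bound for arbitrary costs is not a network game, but for $q\le n$ we obtain $(1-o(1))\,nH_n/q$ in directed acyclic networks with anonymous costs (Theorem~\ref{thm:network}).

Three questions remain open. First, we do not determine whether menus improve the price of stability $H_n$ for submodular costs. Second, the threshold $W$ is proved for general strategy spaces, not for networks. Third, for arbitrary costs we do not show that our menu of size $W$ admits a \emph{pure} equilibrium. If one is required, the smallest menu with bounded price of anarchy has between $W$ and $2^n$ protocols (Proposition~\ref{pro:pure}). For supermodular costs the threshold is $W$ with or without this requirement.

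\paragraph{Related Work.}
The price of stability $H_n$ of fair sharing of constant costs is due to Anshelevich et al.~\cite{ADK}. Chen, Roughgarden and Valiant~\cite{CRV} posed the design problem and compared uniform protocols with protocols that may depend on the whole instance. Gopalakrishnan, Marden and Wierman~\cite{GMW} proved that a budget-balanced uniform protocol always admits a pure equilibrium only if it is a generalized weighted Shapley value. Besides~\cite{KS}, the efficiency of uniform protocols was analyzed by Roughgarden and Schrijvers~\cite{RS} for submodular costs and by Gkatzelis, Kollias and Roughgarden~\cite{GKR} for weighted congestion games.

For protocols tailored to the instance, von Falkenhausen and Harks~\cite{FH,HF} obtained tight bounds in singleton and matroid games, including a price of stability of $H_n$. They also showed that such protocols achieve efficiency for convex costs~\cite{HF}. Harks et al.~\cite{HHHS} study the computation of tailored protocols. Between the two extremes lie resource-aware protocols~\cite{CGLS}, which know the network but not the demand, and protocols with predictions of the demand~\cite{GKST}. These models limit what the designer knows. A menu limits what she can pass on to a resource.

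Our constructions use several earlier ideas. Marden and Wierman~\cite{MW} attach a priority order to each resource in games with submodular welfare, so that a newcomer receives her marginal contribution and an incumbent at least that much. Section~\ref{sec:posup} creates a similar asymmetry with only $q$ states. It combines the checksum of Varshamov and Tenengolts~\cite{VT} with a modification of the weighted potential of Hart and Mas-Colell~\cite{HM}. The description of weighted potentials by exponential random variables is used by Kollias and Roughgarden~\cite{KR}. From~\cite{KS} we take resources that are free until their last user arrives, and from~\cite{FH} outside options of capacity one with harmonic prices.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. A \emph{cost function} is a non-decreasing map $C\colon2^N\to\mathbb R_{\ge0}$ with $C(\emptyset)=0$. It is \emph{supermodular} if $C(S+i)-C(S)\le C(T+i)-C(T)$ whenever $S\subseteq T$ and $i\notin T$. It is \emph{anonymous} if $C(S)$ depends only on $|S|$, in which case supermodularity means convexity. It is \emph{constant} if it takes the same value on all non-empty sets.

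A \emph{model} consists of a finite set $R$ of resources, a cost function $C^r$ for each $r\in R$, and for each player a non-empty family of subsets of $R$, her strategies. In a \emph{network} model, the resources are the edges of a directed graph and the strategies of a player are the paths between her two terminals. For a strategy vector $P$, let $P^r=\{i:r\in P_i\}$ and $C(P)=\sum_{r}C^r(P^r)$. We denote a minimizer of the social cost $C(P)$ by $\hat P$ and its cost by $\OPT$. We only consider models with $\OPT>0$.

A \emph{uniform protocol} $\xi$, or \emph{protocol} for short, assigns to every cost function $C$ and every $S\subseteq N$ shares $\xi_i(C,S)\ge0$, $i\in S$, with $\sum_{i\in S}\xi_i(C,S)=C(S)$. This includes all stable, budget-balanced uniform protocols in the sense of~\cite{KS}. Indeed, by~\cite{GMW} their shares are averages of marginal costs, and hence non-negative.

\begin{definition}
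A \emph{$q$-menu} is a list $(\xi^0,\dots,\xi^{q-1})$ of protocols. A \emph{labeling} of a model is a map $\ell\colon R\to\{0,\dots,q-1\}$. It induces the game with private costs
\[
C_i(P)=\sum_{r\in P_i}\xi^{\ell(r)}_i(C^r,P^r).
\]
\end{definition}

The menu is fixed first, then the model is revealed, and then the designer chooses the labeling. Accordingly, the \emph{price of stability} of a menu on a class of models is
\[
\sup_{\text{models}}\ \min_{\ell}\ \min\Big\{\frac{C(P)}{\OPT}: P\text{ is a pure Nash equilibrium under }\ell\Big\},
\]
where $\min\emptyset=\infty$. The \emph{price of anarchy} is obtained by replacing the inner minimum with the maximum of $\mathbb E[C(P)]/\OPT$ over all mixed Nash equilibria. Mixed equilibria always exist, so this guarantee is never vacuous. Our lower bounds on it are witnessed by pure equilibria.

We now define $\rho(n,q)$. For weights $\lambda\in\mathbb R^N_{>0}$, let $\lambda(S)=\sum_{i\in S}\lambda_i$. Let $X_1,\dots,X_n$ be independent exponential random variables with rates $\lambda_1,\dots,\lambda_n$. Set $h_\lambda(\emptyset)=0$ and
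\begin{equation}\label{eq:h}
h_\lambda(S)=\mathbb E\Big[\max_{i\in S}X_i\Big]=\int_0^\infty\Big(1-\prod_{i\in S}\big(1-e^{-\lambda_it}\big)\Big)\,dt .
\end{equation}
This is strictly increasing in $S$ and non-increasing in each weight, and $h_{c\lambda}=h_\lambda/c$. The minimum of the $X_i$, $i\in S$, has expectation $1/\lambda(S)$ and is attained by $i$ with probability $\lambda_i/\lambda(S)$. Memorylessness therefore gives
\begin{equation}\label{eq:rec}
\sum_{i\in S}\lambda_i\big(h_\lambda(S)-h_\lambda(S-i)\big)=1\qquad\text{for all }S\ne\emptyset .
\end{equation}
In particular, $h_\lambda(N)=H_n/\mu$ if all weights equal $\mu$.

For $q\le n$, let $G_d=\{i\in N:i\equiv d \pmod q\}$ and $n_d=|G_d|$, where $d=0,\dots,q-1$. The numbers $n_d$ differ by at most one. The \emph{balanced weights} are $\lambda_i=1/n_d$ for $i\in G_d$, and $\rho(n,q)$ is the value of $h_\lambda(N)$ for these weights:
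\begin{equation}\label{eq:rho}
\rho(n,q)=\int_0^\infty\Big(1-\prod_{d=0}^{q-1}\big(1-e^{-t/n_d}\big)^{n_d}\Big)\,dt .
\end{equation}
For $q>n$ we put $\rho(n,q)=\rho(n,n)=H_n$. For example, $\rho(3,1)=11/2$, $\rho(3,2)=19/6$ and $\rho(3,3)=11/6$.

\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] If $N$ can be partitioned into at most $q$ groups $G$ with $\lambda(G)\le1$, then $h_\lambda(N)\ge\rho(n,q)$.
\item[(b)] For $q\le n$, we have $\frac nqH_n\le\rho(n,q)\le\lceil n/q\rceil H_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $q\le n$. After splitting groups, we may also assume that there are exactly $q$ non-empty groups. Let $x_0,\dots,x_{q-1}$ be their sizes.

The function $f(u)=\ln(1-e^{-u})$ is increasing and concave on $(0,\infty)$. Fix $t>0$. Then $F(x)=xf(t/x)$ is concave too, because $F''(x)=t^2f''(t/x)/x^3$. Hence
\[
\sum_{i\in N}f(\lambda_it)\;\le\;\sum_dF(x_d)\;\le\;\sum_dF(n_d)\;\le\;qF(n/q)=nf(qt/n).
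\]
The first inequality is Jensen's inequality within each group, together with $\lambda(G)\le1$. The second holds because the sum does not decrease when two sizes that differ by at least two are each moved by one towards the other. The third is again Jensen's inequality.

Applying the decreasing map $y\mapsto1-e^y$ and integrating over $t$ yields $h_\lambda(N)\ge\rho(n,q)\ge\frac nqH_n$. The upper bound in (b) holds since every balanced weight is at least $1/\lceil n/q\rceil$.
\end{proof}

\section{The Efficiency of Checksum and Chain Menus}\label{sec:upper}

We construct one menu for each of the two measures. In each case the same menu serves both classes of costs.

\subsection{Price of Stability}\label{sec:posup}

Let $q\le n$ and $g=\lceil n/q\rceil$, and let $\lambda$ be the balanced weights. Thus $\lambda(G_d)=1$ for every $d$, and $1/g\le\lambda_i\le1$ for every $i$. For a cost function $C$, define $\Phi(\emptyset)=0$ and, for non-empty $S$,
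\begin{equation}\label{eq:phi}
\Phi(S)=\max\bigg\{C(S),\ \frac{C(S)+\sum_{i\in S}\lambda_i\Phi(S-i)}{\lambda(S)}\bigg\}.
\end{equation}
For $i\in S$, let $m_i(S)=\lambda_i\big(\Phi(S)-\Phi(S-i)\big)$.

With only the second term in~\eqref{eq:phi}, $\Phi$ would be the weighted potential of~\cite{HM} and $m_i$ the weighted Shapley value. The first term keeps the potential above the cost. As a result, the numbers $m_i(S)$ may add up to more than $C(S)$. The next lemma shows that this never happens within a single group.

\begin{lemma}\label{lem:phi}
For every non-empty $S\subseteq N$, the following hold.
\begin{enumerate}
\item[(a)] $m_i(S)\ge0$ for all $i\in S$.
\item[(b)] $\sum_{i\in S\cap G_d}m_i(S)\le C(S)\le\sum_{i\in S}m_i(S)$ for all $d$.
\item[(c)] $C(S)\le\Phi(S)\le\rho(n,q)\,C(S)$.
\item[(d)] If $C$ is supermodular, then $\Phi(S)\le g\,C(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
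(a) We use induction on $|S|$. Let $j\in S$ and $T=S-j$. If $\Phi(T)=C(T)$, which includes the case $T=\emptyset$, then $\Phi(S)\ge C(S)\ge\Phi(T)$. Otherwise $\Phi(T)$ equals the second term in~\eqref{eq:phi}. By induction, $\Phi(S-i)\ge\Phi(T-i)$ for $i\in T$. Therefore
\begin{align*}
\lambda(S)\Phi(S)&\ge C(S)+\sum_{i\in T}\lambda_i\Phi(S-i)+\lambda_j\Phi(T)\\
&\ge C(T)+\sum_{i\in T}\lambda_i\Phi(T-i)+\lambda_j\Phi(T)=\lambda(S)\Phi(T).
\end{align*}

(b) The right inequality says that $\Phi(S)$ is at least the second term in~\eqref{eq:phi}. If $\Phi(S)$ equals that term, then the right inequality is tight and the left one follows from (a). Otherwise $\Phi(S)=C(S)$. Then $m_i(S)\le\lambda_iC(S)$, and the left inequality follows from $\lambda(G_d)=1$.

(c) The left inequality holds by definition. We show by induction that $\Phi(S)\le h_\lambda(S)C(S)$, which suffices because $h_\lambda(S)\le\rho(n,q)$. The first term in~\eqref{eq:phi} obeys this bound since $h_\lambda(S)\ge1/\lambda_i\ge1$ for $i\in S$. By induction, monotonicity of $C$ and~\eqref{eq:rec}, the second term is at most
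\[
C(S)\,\frac{1+\sum_{i\in S}\lambda_ih_\lambda(S-i)}{\lambda(S)}=h_\lambda(S)\,C(S).
\]

(d) Adding the players of $S$ one at a time and using supermodularity gives $C(S)\le\sum_{i\in S}\big(C(S)-C(S-i)\big)$. Since $g\lambda_i\ge1$, induction bounds the numerator in~\eqref{eq:phi} by
\[
\sum_{i\in S}g\lambda_i\big(C(S)-C(S-i)\big)+\sum_{i\in S}g\lambda_iC(S-i)=g\,\lambda(S)\,C(S).
\]
So both terms in~\eqref{eq:phi} are at most $g\,C(S)$.
\end{proof}

\begin{definition}[Checksum menu]
For $a\in\{0,\dots,q-1\}$, the protocol $\xi^a$ treats a cost function $C$ and a non-empty set $S$ as follows. Let $d=\big(\sum_{j\in S}j-a\big)\bmod q$. Each $i\in S\cap G_d$ pays $m_i(S)$. Each $i\in S\setminus G_d$ pays $\theta\,m_i(S)$, where $\theta\in[0,1]$ is chosen so that the shares add up to $C(S)$.
\end{definition}

Such a $\theta$ exists by Lemma~\ref{lem:phi}(b), and the shares are non-negative by Lemma~\ref{lem:phi}(a). For $q=1$ this is the Shapley protocol.

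\begin{theorem}\label{thm:posup}
For $q\le n$, the checksum menu has price of stability at most $\rho(n,q)$ for arbitrary costs and at most $\lceil n/q\rceil$ for supermodular costs.
\end{theorem}

\begin{proof}
Let $\Phi^r$ and $m^r_i$ be the functions associated with $C^r$. Choose a strategy vector $P$ that minimizes $\Phi(P)=\sum_r\Phi^r(P^r)$, and set
\[
\ell(r)=\Big(\sum_{j\in P^r}j\Big)\bmod q .
\]
Suppose that player $i$ deviates to $Q_i$, and let $Q=(Q_i,P_{-i})$. On a resource $r\in Q_i\setminus P_i$, the protocol computes $d=i\bmod q$, so she pays exactly $m^r_i(P^r+i)$. On a resource $r\in P_i\setminus Q_i$, she saves at most $m^r_i(P^r)$. Her other shares do not change. Hence
\begin{align*}
C_i(Q)-C_i(P)&\ge\sum_{r\in Q_i\setminus P_i}m^r_i(P^r+i)-\sum_{r\in P_i\setminus Q_i}m^r_i(P^r)\\
&=\lambda_i\big(\Phi(Q)-\Phi(P)\big).
\end{align*}
The right side is non-negative, so $P$ is a pure Nash equilibrium. Moreover, $C(P)\le\Phi(P)\le\Phi(\hat P)$. The claims now follow from parts (c) and (d) of Lemma~\ref{lem:phi}.
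\end{proof}

For $q>n$, the menu of size $n$ already attains the values in Table~\ref{tab:results}. Note also that the displayed inequality holds for every $P$, provided the labels are the checksums of $P$. So if each resource resets its label to the checksum of its users after every move, then every improving move decreases $\Phi$. Started from $\hat P$, this process stops at an equilibrium that satisfies the bounds of the theorem.

\subsection{Price of Anarchy}

For a linear order $\pi$ on $N$, the \emph{incremental protocol} charges
\[
\xi^\pi_i(C,S)=C(S_{i,\pi}+i)-C(S_{i,\pi}),
\]
where $S_{i,\pi}$ is the set of players of $S$ that precede $i$. Giving priority to the users of a resource in an optimal solution is a standard device for tailored protocols, cf.~\cite{FH,HF}. We only have to count how many orders it needs.

By a theorem of de Bruijn, Tengbergen and Kruyswijk~\cite{BTK}, the subsets of $N$ can be partitioned into $W$ chains under inclusion. Extending each of them to a maximal chain gives $W$ orders such that every subset of $N$ is an initial segment of at least one order. The \emph{chain menu} consists of their incremental protocols.

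\begin{theorem}\label{thm:poaup}
The chain menu has price of anarchy at most $n$ for arbitrary costs. For supermodular costs its price of anarchy is $1$, and the labeling that achieves this makes $\hat P$ a pure Nash equilibrium.
\end{theorem}

\begin{proof}
Label each resource $r$ with an order $\pi$ that has $\hat P^r$ as an initial segment. If $i\in\hat P^r$, then all predecessors of $i$ lie in $\hat P^r$. Thus $S_{i,\pi}\subseteq(\hat P^r)_{i,\pi}$ for every set $S$ containing $i$. It follows that $\xi^\pi_i(C^r,S)\le C^r(\hat P^r)$. If $C^r$ is supermodular, it also follows that $\xi^\pi_i(C^r,S)\le\xi^\pi_i(C^r,\hat P^r)$.

So, whatever the others do, the strategy $\hat P_i$ costs player $i$ at most $\OPT$ in general and at most $C_i(\hat P)$ in the supermodular case. The same bounds hold for her expected cost in any mixed equilibrium. Summing over the players gives $n\cdot\OPT$ and $\OPT$, respectively.

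Finally, let the costs be supermodular and let player $i$ deviate from $\hat P$. On a resource that she joins, she is the last user in the order and pays exactly the increase in its cost. On a resource that she leaves, she saves at most the decrease in its cost. Her cost therefore rises by at least as much as the social cost, and the social cost does not fall.
\end{proof}

For arbitrary costs, a somewhat larger menu also secures a pure equilibrium.

\begin{proposition}\label{pro:pure}
There is a $2^n$-menu such that every model has a labeling under which a pure Nash equilibrium exists and every mixed Nash equilibrium has expected cost at most $nH_n\cdot\OPT$.
\end{proposition}

\begin{proof}
Take $\Phi$ and $m_i$ from Section~\ref{sec:posup} with $q=n$. The menu has a protocol $\xi^T$ for each $T\subseteq N$. If $S\not\subseteq T$, it splits $C(S)$ equally among the players of $S\setminus T$. If $S\subseteq T$, it charges $\theta\,m_i(S)$, with $\theta\in[0,1]$ chosen to balance the budget.

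Let $P$ minimize $\Phi$, so that $C(P)\le H_n\cdot\OPT$, and label each $r$ with $T=P^r$. A player $i$ who joins $r$ pays $C^r(P^r+i)$. This is at least $m^r_i(P^r+i)$ by Lemma~\ref{lem:phi}(b). A player who leaves $r$ saves at most $m_i^r(P^r)$. As in Theorem~\ref{thm:posup}, $P$ is a pure Nash equilibrium.

Whatever the others do, a player $i\in P^r$ pays at most $C^r(P^r)$ on $r$. So the strategy $P_i$ never costs her more than $C(P)$, and every mixed equilibrium has expected cost at most $n\,C(P)$.
\end{proof}

\section{General Menus}

We now prove that no menu improves on Theorems~\ref{thm:posup} and~\ref{thm:poaup}. In contrast to the setting of~\cite{KS}, a single model has to defeat all labelings.

\subsection{Price of Stability}

Let $U$ be the anonymous convex cost function with $U(N)=1$ and $U(S)=0$ for $S\ne N$. For a given $q$-menu, let
\[
a_i=\max_d\ \xi^d_i(U,N)
\]
be the largest share of this cost that the designer can impose on player $i$. For supermodular costs, the network of~\cite{KS} suffices once the right player is chosen.

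\begin{proposition}\label{pro:super}
Every $q$-menu has price of stability at least $\lceil n/q\rceil$ on network models with anonymous convex costs.
\end{proposition}

\begin{proof}
Let $g=\lceil n/q\rceil$. Each protocol charges more than $1/g$ of $U(N)$ to at most $g-1$ players. Since $q(g-1)<n$, some player $i$ has $a_i\le1/g$.

Take an edge $(s,t)$ with cost $U$, a free edge $(s',s)$, and an edge $(s',t)$ with cost $(1/g+\epsilon)|S|$. Player $i$ travels from $s'$ to $t$, and all others travel from $s$ to $t$. Under every labeling, $i$ strictly prefers the path through $s$. So the only equilibrium costs $1$, while $\OPT\le1/g+\epsilon$. Let $\epsilon\to0$.
\end{proof}

For arbitrary costs, the players will abandon a common resource one after another. The designer can influence the order in which they leave. We therefore let the price of leaving depend on who has left before, in such a way that all orders lead to almost the same total cost.

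\begin{lemma}\label{lem:construction}
For all $\lambda\in\mathbb R^N_{>0}$ and $\epsilon>0$, there is a model with anonymous costs that has the following property. Suppose that each resource runs an arbitrary protocol, and that every resource with cost function $U$ charges each player $i$ at most $\lambda_i$. Then every pure Nash equilibrium costs at least $(h_\lambda(N)-\epsilon)\cdot\OPT$.
\end{lemma}

\begin{proof}
Write $h=h_\lambda$. A \emph{sequence} is a tuple $\sigma=(i_1,\dots,i_k)$ of $k\ge1$ distinct players, and its \emph{owner} is $i_k$. With $S=N\setminus\{i_1,\dots,i_{k-1}\}$, put
\[
b_\sigma=\big\lfloor K\big(h(S)-h(S-i_k)\big)\big\rfloor,
\]
where $K$ is so large that $b_\sigma\ge1$ for all $\sigma$.

The model has a resource $z$ with constant cost $K+1$. For each sequence $\sigma$, it has a separate set $R_\sigma$ of $b_\sigma$ resources with cost function $U$. Let $R_{-i}$ be the union of the sets $R_\sigma$ over all sequences that are not owned by $i$. Player $i$ has the strategy \emph{stay}, which consists of $\{z\}\cup R_{-i}$. For each sequence $\sigma$ that she owns, she also has a strategy called $\sigma$, which consists of $R_\sigma\cup R_{-i}$. Thus the resources in $R_\sigma$ cost $b_\sigma$ in total if the owner plays $\sigma$, and nothing otherwise.

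Two strategies of different players \emph{conflict} in either of the following cases:
\begin{itemize}
\item both are sequences, and neither is a prefix of the other;
\item one is a sequence, and the other is the strategy \emph{stay} of a player who occurs in that sequence.
\end{itemize}
For each conflicting pair, we create a new resource and add it to exactly these two strategies. It is free for a single user and costs $Kh(N)$ for two or more users.

For a possibly empty tuple $\tau$ of distinct players, define the strategy vector $P[\tau]$ as follows. Every player in $\tau$ plays the prefix of $\tau$ that ends with her, and all other players stay. This vector has no conflict. Conversely, consider any vector without a conflict. All sequences played are prefixes of the longest one, say $\tau$, where $\tau$ is empty if everybody stays. A player in $\tau$ cannot stay, and a player outside $\tau$ owns no prefix of $\tau$. So the vector is $P[\tau]$.

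Suppose that the set $S$ of players outside $\tau$ is non-empty. We claim that $P[\tau]$ is not an equilibrium. Let $c_i$ be the share of $i\in S$ on $z$, and let $\tau i$ denote $\tau$ followed by $i$. By~\eqref{eq:rec},
\[
\sum_{i\in S}c_i=K+1>K\sum_{i\in S}\lambda_i\big(h(S)-h(S-i)\big)\ge\sum_{i\in S}\lambda_ib_{\tau i}.
\]
Hence $c_i>\lambda_ib_{\tau i}$ for some $i\in S$. If she switches to $\tau i$, the resulting vector is $P[\tau i]$, which has no conflict. The user sets of the resources in $R_{-i}$ do not change. She saves $c_i$ on $z$ and pays at most $\lambda_ib_{\tau i}$ on $R_{\tau i}$. This proves the claim.

A pure equilibrium therefore either has a conflict, and costs at least $Kh(N)$, or equals $P[\tau]$ for a tuple $\tau$ of all $n$ players. In the second case, its cost is the sum of $b_\sigma$ over the $n$ non-empty prefixes $\sigma$ of $\tau$. Before rounding, this sum telescopes to $Kh(N)$, so it is at least $Kh(N)-n$.

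Every strategy vector has positive cost, and the vector in which everybody stays costs $K+1$. As $K\to\infty$, the ratio $(Kh(N)-n)/(K+1)$ tends to $h(N)$.
\end{proof}

\begin{theorem}\label{thm:poslow}
Every $q$-menu has price of stability at least $\rho(n,q)$ on models with anonymous costs.
\end{theorem}

\begin{proof}
Assign each player $i$ to one protocol that attains the maximum $a_i$. This partitions $N$ into at most $q$ groups. The shares of each protocol are non-negative and add up to $U(N)=1$, so $\sum_{i\in G}a_i\le1$ for each group $G$.

For $\eta>0$, put $\lambda_i=a_i+\eta/n$. Lemma~\ref{lem:rho}(a), applied to $\lambda/(1+\eta)$, gives $h_\lambda(N)\ge\rho(n,q)/(1+\eta)$. The hypothesis of Lemma~\ref{lem:construction} holds under every labeling. Let $\epsilon,\eta\to0$.
\end{proof}

With $\lambda=(1,\dots,1)$, Lemma~\ref{lem:construction} applies to every assignment of protocols and recovers the lower bound $H_n$ of~\cite{FH}. In the worst case, the checksum menu of size $n$ is thus as good as shares designed freely for each instance.

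The lemma also settles the case left out in~\cite{KS}. Different protocols on different resources do not help if they are assigned before the model is known.

\begin{corollary}\label{cor:names}
Suppose that resources carry names from an infinite set, and that a protocol is fixed for each name in advance. Then the price of stability on models with anonymous costs is at least $nH_n$.
\end{corollary}

\begin{proof}
Each name determines a vector of shares of $U(N)$ in the unit simplex. By compactness, the simplex contains a point $x$ such that, for every $\eta>0$, infinitely many names have their vector within $\eta/n$ of $x$ in each coordinate. Apply Lemma~\ref{lem:construction} with $\lambda_i=x_i+\eta/n$, and use such names for all resources with cost function $U$. By Lemma~\ref{lem:rho} with $q=1$, we have $h_\lambda(N)\ge nH_n/(1+\eta)$. Let $\epsilon,\eta\to0$.
\end{proof}

In networks, the bound $nH_n/q$ holds up to lower order terms.

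\begin{theorem}\label{thm:network}
For $q\le n$, every $q$-menu has price of stability at least $(1-o(1))\,nH_n/q$ on directed acyclic networks with anonymous costs. The term $o(1)$ depends only on $n$ and vanishes as $n\to\infty$.
\end{theorem}

\begin{proof}
Fix integers $1\le m\le p<n$ and put $k=n-p$. Let $V(S)=1$ if $|S|>k$, and $V(S)=0$ otherwise. For a $k$-set $A$ and $i\notin A$, let $a_i(A)=\max_d\xi^d_i(V,A+i)$.

Every $(k+1)$-set $S$ satisfies $\sum_{i\in S}a_i(S-i)\le q$. So the average of $a_i(A)$ over all pairs $(A,i)$ is at most $q/(k+1)$, and we can fix $A$ with $\sum_{i\notin A}a_i(A)\le pq/(k+1)$. Let $B$ consist of the $m$ players outside $A$ with the smallest values $a_i(A)$. Then
\[
a_i(A)\le\alpha:=\frac{pq}{(k+1)(p-m+1)}\qquad\text{for all }i\in B .
\]

Let $K$ be large. We say that an edge has \emph{capacity} $c$ if it is free for up to $c$ users and costs $KH_m/\alpha$ for more. The network consists of:
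\begin{itemize}
\item for $j=1,\dots,m$, a \emph{segment}, which is a path from $u_j$ to $v_j$ of $\lfloor K/(\alpha j)\rfloor$ edges with cost function $V$;
\item for $j<m$, an edge $(v_j,u_{j+1})$ of capacity $k$;
\item for each $j$, an edge $(s,u_j)$ of capacity $1$ and a free edge $(v_j,t)$;
\item an edge $(s,t)$ with constant cost $K+1$.
\end{itemize}
The players in $A$ travel from $u_1$ to $v_m$, so they use all segments and all edges $(v_j,u_{j+1})$. The players in $B$ travel from $s$ to $t$. The remaining players use an isolated free edge. Clearly $0<\OPT\le K+1$.

Fix a labeling and a pure Nash equilibrium. If some capacity is exceeded, the cost is at least $KH_m/\alpha$. Otherwise each player in $B$ uses either $(s,t)$ or exactly one segment, and no two of them use the same segment.

Suppose that $x\ge1$ players use $(s,t)$. One of them pays at least $(K+1)/x$. Exactly $x$ segments carry no player of $B$, so one of these has an index $j\ge x$. By moving there, she would pay at most $\alpha\lfloor K/(\alpha j)\rfloor\le K/x$, a contradiction. Hence every segment carries a player of $B$, and the cost is at least $KH_m/\alpha-m$.

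Letting $K\to\infty$, we find that the price of stability is at least
\[
\frac{H_m}{\alpha}=\frac{n-p+1}{q}\cdot\frac{p-m+1}{p}\cdot H_m .
\]
For large $n$, take $p=\lceil n/\ln n\rceil$ and $m=\lceil n/\ln^2n\rceil$.
\end{proof}

\subsection{Price of Anarchy}

A checksum can locate a single deviating player. To exclude all bad equilibria, the labels must also work when many players are in the wrong place. We show that the label of a resource must then determine the whole set of its optimal users.

Let $k=\lfloor n/2\rfloor$, and consider the anonymous convex cost function
\[
D(S)=\max\{0,|S|-k\}.
\]
Fix a protocol $\xi$. For $X\subseteq N$ and $i\notin X$, we call $i$ \emph{safe given $X$} if $\xi_i(D,S)=0$ for every $(k+1)$-set $S\supseteq X+i$. We say that $\xi$ \emph{protects} a $k$-set $T$ if, for every $X\subsetneq T$, some player in $T\setminus X$ is safe given $X$.

\begin{lemma}\label{lem:protect}
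A protocol protects at most one $k$-set.
\end{lemma}

\begin{proof}
Suppose that $\xi$ protects two different $k$-sets $T$ and $T'$. Starting from $X=\emptyset$ and adding one safe player at a time, we can order $T$ so that each member is safe given her predecessors. Hence no member of $T$ pays anything in a $(k+1)$-set that contains $T$.

Since $T\cap T'\subsetneq T'$, some $j\in T'\setminus T$ is safe given $T\cap T'$. She pays nothing in the set $T+j$. So nobody pays in $T+j$, although $D(T+j)=1$. This contradicts budget-balance.
\end{proof}

\begin{theorem}\label{thm:poalow}
Let $q<\binom{n}{\lfloor n/2\rfloor}$. For every $q$-menu and every $\epsilon>0$, there is a model with anonymous convex costs that has, under every labeling, a pure Nash equilibrium of cost at least $\OPT/\epsilon$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:protect}, some $k$-set $T$ is protected by no protocol on the menu. Let $\delta$ be the smallest positive number among the finitely many shares $\xi^d_i(D,S)$ with $|S|=k+1$.

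The model has a set $E$ of $qk$ resources with cost function $D$. For each $i\in T$, it has a private resource $e_i$ with cost $\delta|S|$. A player outside $T$ may choose any subset of $E$. A player $i\in T$ may choose either the whole set $E$, or any subset of $E$ together with $e_i$. To make the optimum positive, we add a private resource with cost $\epsilon\delta|S|$ to all strategies of one player outside $T$. If the players in $T$ choose $E$ and the others avoid $E$, only this last resource has positive cost. Thus $\OPT=\epsilon\delta$.

Fix a labeling. At least $k$ resources of $E$ run the same protocol $\xi$. As $\xi$ does not protect $T$, there is a set $X\subsetneq T$ such that no player in $T\setminus X$ is safe given $X$. For each $i\in T\setminus X$, choose a $(k+1)$-set $S_i\supseteq X+i$ with $\xi_i(D,S_i)\ge\delta$. Also choose distinct resources $r_i\in E$, $i\in T\setminus X$, that run $\xi$.

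Define a strategy vector $P$ by its user sets:
\begin{itemize}
\item for $i\in T\setminus X$, the resource $r_i$ is used by $S_i-i$;
\item every other resource in $E$ is used by $X$;
\item the resource $e_i$ is used by $i$ if $i\in T\setminus X$, and is unused otherwise.
\end{itemize}
This is feasible. The players in $X$ use all of $E$, because $X\subseteq S_i-i$ for every $i\in T\setminus X$. Every other player either lies outside $T$ or uses her private resource, and so may use any subset of $E$.

In $P$, no resource in $E$ has more than $k$ users, so nobody pays anything on $E$. Hence each player outside $T\setminus X$ has the least cost that she can have in any strategy vector. A player $i\in T\setminus X$ pays $\delta$. Every strategy that contains $e_i$ costs her at least $\delta$. Her only other strategy is $E$, and with it she would pay $\xi_i(D,S_i)\ge\delta$ on $r_i$. So $P$ is a pure Nash equilibrium. Since $T\setminus X\ne\emptyset$, its cost is at least $\delta=\OPT/\epsilon$.
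\end{proof}

For arbitrary costs, the bound $n$ of Theorem~\ref{thm:poaup} cannot be lowered by a larger menu. This follows from a standard example, cf.~\cite{CRV}.

\begin{proposition}\label{pro:n}
Every menu has price of anarchy at least $n$ on models with constant costs.
\end{proposition}

\begin{proof}
Let each player choose between a private resource and one common resource, all with constant cost $1$. Then $\OPT=1$. If all players use their private resources, a deviating player is alone on the common resource and pays $1$ under every protocol. So this vector is a pure Nash equilibrium of cost $n$.
\end{proof}

\end{document}
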